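# Cascade Mechanisms: Order-Optimal Differentially Private Optimization of Lipschitz Losses on Metric Spaces

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine, up to universal constant factors, the least expected error with which $k$ objectives can be minimized under a joint $(\varepsilon,\delta)$-differential privacy constraint. The candidates of each task form an arbitrary finite metric space $(T,\rho)$, and one individual can change each objective by any 1-Lipschitz function. For all $k$, $\varepsilon\le1$ and $\delta\le\varepsilon/10$, with no bound on the dataset size, the optimal error is a generic-chaining functional. A cascade of exponential mechanisms attains it in time polynomial in the size of the distance tables. In terms of Talagrand's functionals, the error for one task and $\delta=0$ has order $\gamma_2(T,\sqrt\rho)^2/\varepsilon$. For $k\ge\log(\varepsilon/\delta)$ tasks on the same space, it has order $\sqrt{k\log(\varepsilon/\delta)}\,\gamma_{3/2}(T,\rho^{2/3})^{3/2}/\varepsilon$ per task. Under the KL-divergence criterion of the large-composition regime, with a small budget per task, we also find the order of the minimax excess empirical risk for every compact metric space and every dataset size.**

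## I. Introduction

Alghamdi et al. [2] ask which mechanism gives the best accuracy when a differential privacy (DP) budget [1] is shared among many computations. For real-valued queries of small sensitivity, they reduce the question to minimizing Fisher information, and they solve it with the ground state of a Schrödinger operator. Their motivation is private learning. There the final output is an approximate minimizer of an objective, and noisy numerical answers are only one way to find it.

We ask their question for the minimization problem itself. The scalar sensitivity is replaced by a metric: $\rho(s,t)$ bounds the effect of one individual on the difference $F(s)-F(t)$ between two candidates. This covers empirical risk minimization with Lipschitz losses, convex or not. The standard tool is the exponential mechanism [3], with error bound $\operatorname{diam}(T)\log|T|/\varepsilon$. That bound uses nothing about the geometry except the diameter.

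One can instead locate the minimizer in stages. A choice among $N$ pieces of a set of diameter $\Delta$, made with privacy parameter $a$, costs error $b/a$, where $b=\Delta\log N$. Under pure DP the parameters of the stages add, and the best allocation gives error proportional to $(\sum_j b_j^{1/2})^2$. Under large composition their squares add, as Fisher informations do, and the error is proportional to $(\sum_j b_j^{2/3})^{3/2}$.

We prove that this accounting, applied to the best hierarchy of partitions, is optimal among **all** mechanisms on **every** finite metric space, up to a universal factor. One formula covers both regimes and the transition between them.

### A. Related Work and Contributions

For unstructured candidate sets, permute-and-flip [5] improves the constant of the exponential mechanism, and the generalized exponential mechanism [6] allows each candidate its own sensitivity. Lower bounds come from packing [7] and from fingerprinting. In particular, Steinke and Ullman [8] proved that selecting the top $k$ of $d$ items needs $\Omega(\sqrt k\log d)$ samples when $k\ll d$. For nonconvex Lipschitz losses on a Euclidean ball, the cost of privacy is known up to logarithmic factors [9].

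Geometric characterizations of the optimal error have mainly concerned linear queries [7], [10], where chaining also gives upper bounds [11]. Tight bounds across the range of $\delta$ were recently obtained for continual counting [12]. We know of no earlier constant-factor characterization for optimization on general metric spaces.

Our contributions are:

1. the optimal error for any $k$ finite metric spaces, with a polynomial-time mechanism (Theorem 1);
2. the minimax excess empirical risk under a KL constraint, for every compact space and every dataset size (Theorem 2);
3. explicit rates, which show when $\delta>0$ helps and that neither the exponential mechanism nor single-scale packing gives the right order (Section V).

Several ingredients are borrowed. The mechanism is a nested logit rule [13], related to chained exponential weights [14]. Its privacy analysis uses the bounded-range estimate of [15] and the supermartingale argument of [16]. The partitions adapt Talagrand's greedy scheme [4] and its algorithmic form in [17]. The attacks follow the fingerprinting approach [8], [18]. The main new step is a single lower bound that accumulates over all scales and tasks, for every $\delta$ in the stated range.

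Unlike [2], we do not identify exact optimizers, and our lower-bound constants are far from sharp. The lower bounds concern the full Lipschitz class; subclasses such as convex losses can be easier.

### B. Notation and Assumptions

Logarithms are natural unless a base is shown. The symbols $\lesssim$ and $\asymp$ hide universal constants, and $\Delta(A)$ is the diameter of $A$. Candidate spaces have at least two points. A mechanism is $(\varepsilon,\delta)$-DP if its output laws $P,Q$ on neighboring inputs satisfy $P(E)\le e^\varepsilon Q(E)+\delta$ for all events $E$.

**Assumption 1.** *The parameters satisfy $0<\varepsilon\le1$ and $0\le\delta\le\varepsilon/10$.*

Put $L=\log(\varepsilon/\delta)\in[\log10,\infty]$ and

$$\psi(u)=\min\{u,Lu^2\},\qquad \varphi(b)=\min\{b^{1/2},L^{1/3}b^{2/3}\}.\tag{1}$$

When $L=\infty$, only the first entry of each minimum is used. The function $\varphi$ is concave, hence subadditive, and

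$$\varphi(u\psi(u))=\psi(u),\qquad c^{1/2}\varphi(b)\le\varphi(cb)\le c^{2/3}\varphi(b)\quad(c\ge1).\tag{2}$$

An *admissible sequence* on a finite space $T$ is a sequence of successively finer partitions $\mathcal A_j$, ending in singletons, with $\mathcal A_0=\{T\}$ and $|\mathcal A_j|\le2^{2^j}$. The cell of $\mathcal A_j$ containing $t$ is $A_j(t)$. Talagrand's functionals [4] are

$$\gamma_\alpha(T,\rho)=\min_{(\mathcal A_j)}\max_{t\in T}\sum_{j\ge0}2^{j/\alpha}\Delta(A_j(t)).$$

## II. From Private Optimization to Chaining

**Definition 1.** Fix finite metric spaces $(T_i,\rho_i)$, $1\le i\le k$. An input is a tuple $F$ of functions $F_i:T_i\to\mathbb R$. Inputs $F,F'$ are *neighbors* if every $F_i-F_i'$ is 1-Lipschitz. The *regret* of an output $(t_1,\dots,t_k)$ is
$$\sum_{i=1}^k\Big(F_i(t_i)-\min_{T_i}F_i\Big).$$
Let $R^\star$ be the infimum, over $(\varepsilon,\delta)$-DP mechanisms, of the worst-case expected regret.

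The mechanism may treat the tasks jointly. As in [2], it sees the data through the query value. When the dataset size is unrestricted, this loses nothing. Call a $k$-tuple of 1-Lipschitz functions a *record*, and let the objective of a dataset be the sum of its records.

**Lemma 1.** *A mechanism defined on all finite multisets of records, and $(\varepsilon,\delta)$-DP under adding or removing a record, has worst-case expected regret at least $R^\star$.*

**Definition 2.** The *cost at $\lambda>0$* of an admissible sequence is
$$\max_{t}\sum_{j\ge0}\varphi\!\left(\frac{2^j\Delta(A_j(t))}{\lambda}\right).\tag{3}$$
Let $G(T,\lambda)$ be the least cost. Define $\Gamma$ as the unique solution of $\sum_iG(T_i,\Gamma)=1$.

**Theorem 1.** *Under Assumption 1, for every $k$ and all finite metric spaces $T_1,\dots,T_k$,*
$$R^\star\asymp\Gamma/\varepsilon.$$
*A mechanism with expected regret $O(R^\star)$ can be constructed and run with a number of real operations polynomial in $k$, the cardinalities $|T_i|$, and the logarithms of the ratios of largest to smallest distance.*

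The following mechanism gives the upper bound.

**Definition 3.** Fix an admissible sequence and a parameter $a(A)>0$ for each non-singleton cell, with cells at different levels regarded as distinct. Put $\eta_A=a(A)/\Delta(A)$. Set $V(\{t\})=F(t)$ and, if $A$ has children $A_1,\dots,A_N$ in the next partition,
$$V(A)=-\frac1{\eta_A}\log\Big(\frac1N\sum_{l=1}^Ne^{-\eta_AV(A_l)}\Big).$$
The *cascade mechanism* starts at $T$ and moves from $A$ to $A_l$ with probability proportional to $e^{-\eta_AV(A_l)}$, until it reaches a singleton.

**Proposition 1.** *Under Assumption 1, suppose admissible sequences on $T_1,\dots,T_k$ have total cost at most 1 at $\lambda$. For $A\in\mathcal A_j$, take $a(A)=\varepsilon u/2$, where $u\psi(u)=2^j\Delta(A)/\lambda$. Then the $k$ cascades are jointly $(\varepsilon,\delta)$-DP and have expected regret at most $3\lambda/\varepsilon$.*

## III. From Chaining to Separated Trees

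A space that cannot be partitioned cheaply contains a tree of well-separated choices.

**Definition 4.** A *separated tree* in $T$ is a finite rooted tree whose leaves are points of $T$. Each internal node $v$ has $M_v\ge2$ children and a scale $r_v>0$, such that:

1. leaves below different children of $v$ are at distance at least $r_v/3$;
2. every internal child of $v$ has scale at most $r_v/100$.

Write $m_v=\log_2M_v$. The *weight at $\lambda$* of the tree is the minimum, over root-to-leaf paths, of $\sum_v\varphi(r_vm_v/\lambda)$.

**Proposition 2.** *Given a finite metric space and $\lambda>0$, one can compute in polynomial time an admissible sequence and a separated tree such that the cost of the sequence is at most a universal constant times the weight of the tree. Every scale is at least $1/60$ of the smallest distance in the space. The same holds with $\varphi(b)$ replaced by $b^{2/3}$.*

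**Proposition 3.** *Under Assumption 1, if separated trees in $T_1,\dots,T_k$ have total weight at least $10^6$ at $\lambda$, then $R^\star\gtrsim\lambda/\varepsilon$.*

The proof of Proposition 3 puts independent random rewards on the edges of the trees. They are generated from a discretization of Huber's least informative density [19], whose square root is the ground state of a potential that is quadratic near the origin and constant far away. Thus a ground state, which supplies the noise in [2], here supplies the hard input. A path with large reward reveals a bias in the hidden perturbation on its edges, and one test combines these biases across all scales and tasks.

*Proof of Theorem 1.* Proposition 1 gives $R^\star\le3\Gamma/\varepsilon$.

Suppose the sequences of Proposition 2 have total cost at least 1 at some $\lambda$. Then the trees have total weight at least $1/C$, for a universal $C\ge1$. By (2), their total weight at $\lambda/(10^6C)^2$ is at least $10^6$. Proposition 3 gives $R^\star\gtrsim\lambda/\varepsilon$. This applies to $\lambda=\Gamma$.

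For the algorithm, start at $\lambda=\max_i\Delta(T_i)/2$, where the cost exceeds 1, and double $\lambda$ until the computed total cost is at most 1. The preceding argument applies to $\lambda/2$, so the regret bound $3\lambda/\varepsilon$ is $O(R^\star)$. It also gives $\lambda\lesssim\Gamma\lesssim k^2\max_i\Delta(T_i)\log|T_i|$, so there are only logarithmically many doublings. ∎

## IV. From Unbounded to Finite Datasets

The privacy criterion in [2] is the largest KL-divergence between output laws on neighboring inputs. Under this criterion we can also treat every dataset size, against mechanisms that inspect individual records.

Let $T$ be compact. For finite $S\subseteq T$, put $\gamma(S)=\gamma_{3/2}(S,\rho^{2/3})^{3/2}$. Let $\gamma_T(r)$ be the supremum of $\gamma(S)$ over *$r$-separated* sets $S$, meaning sets whose distinct points are more than $r$ apart.

**Theorem 2.** *There is a universal $\kappa_0>0$ with the following property. Consider $k$ tasks on a compact metric space $T$, and datasets of $n$ records, neighboring if they differ in one record. Let $0<\kappa\le\kappa_0k$. Among mechanisms whose neighboring output laws have KL-divergence at most $\kappa$, the least worst-case expected regret per task has order*
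$$\inf_{r>0}\Big\{nr+\sqrt{k/\kappa}\;\gamma_T(r)\Big\}.\tag{4}$$
*Cascades attain this order while satisfying the stronger requirement of $\kappa$-zero-concentrated DP [20], that the Rényi divergence of each order $\alpha>1$ is at most $\alpha\kappa$.*

Dividing (4) by $n$ gives the minimax excess empirical risk.

## V. From the Chaining Functional to Explicit Rates

Assumption 1 is in force in all statements about $R^\star$.

### A. Pure DP and Gaussian processes

For $\delta=0$ we have $\varphi(b)=\sqrt b$, so Theorem 1 reads as follows.

**Corollary 1.** *If $\delta=0$, then $R^\star\asymp\varepsilon^{-1}\big(\sum_i\gamma_2(T_i,\sqrt{\rho_i})\big)^2$.*

For a finite subset $T$ of a Euclidean space, let $B$ be Lévy's Brownian motion, the centered Gaussian process with $\mathbb E(B_s-B_t)^2=\|s-t\|$. The majorizing measure theorem [4] states that $\mathbb E\max_TB\asymp\gamma_2(T,\sqrt\rho)$. Hence, for one task,
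$$R^\star\asymp\frac1\varepsilon\Big(\mathbb E\max_{t\in T}B_t\Big)^2.$$
Similarly, if $\rho$ is the commute-time metric of a connected graph, then $\gamma_2(T,\sqrt\rho)^2$ has the order of the cover time [17]. So does $\varepsilon R^\star$.

### B. The onset of large composition

**Corollary 2.** *For $k\ge L$ tasks on the same space $T$,*
$$\frac{R^\star}k\asymp\frac{\sqrt{kL}}{\varepsilon}\,\gamma_{3/2}(T,\rho^{2/3})^{3/2}.$$
*For any spaces with $\sum_i(1+\log_2\log_2|T_i|)\le L$, the order of $R^\star$ is the same as for $\delta=0$.*

*Proof.* In the first case $G(T,\Gamma)=1/k\le1/L$. The functions $\varphi(b)$ and $L^{1/3}b^{2/3}$ agree wherever either is at most $1/L$, which gives the formula.

In the second case, optimal sequences can be chosen with at most $1+\log_2\log_2|T_i|$ nonzero terms in (3). Since $\varphi(b)\le\sqrt b\le\varphi(b)+1/L$, the value of $\Gamma$ for $\delta=0$ lies between $\Gamma$ and $4\Gamma$. ∎

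### C. Examples

Covers give admissible sequences: let $\mathcal A_j$ be the common refinement of partitions obtained from best covers by $2^{2^i}$ sets, $i<j$.

**Normed spaces.** Let $T$ be a finite subset of the unit ball of a $d$-dimensional normed space, containing $2^d$ points at mutual distance at least $1/2$. Volume estimates give $\Delta(A_j(t))\lesssim2^{-2^{j-1}/d}$, so $G(T,\lambda)\asymp\varphi(d/\lambda)$. The optimal regret per task has order
$$d\,\min\{k,\sqrt{kL}\}/\varepsilon,$$
however finely $T$ discretizes the ball.

**Nonparametric classes.** Suppose the logarithm of the covering number of a compact $T$ at radius $r$ has order $r^{-p}$, with $p>1$. Then $\gamma_T(r)$ has order $r^{1-p}$. Put $\nu=n\sqrt{\kappa/k}$. For large $\nu$, Theorem 2 gives excess empirical risk of order $\nu^{-1/p}$. The usual guarantee for the exponential mechanism on a net is only $\nu^{-1/(p+1)}$. Here the constants depend on $p$ and the covering estimates.

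**Many comparable scales.** Let $T=\prod_{j=1}^N\{1,\dots,2^{2^j}\}$, with $\rho(s,t)=2^{-j}$ when $s,t$ first differ in coordinate $j$. Partitioning by the first $j-1$ coordinates at level $j$ costs at most $(N+1)\varphi(1/\lambda)$. Branching on every seventh coordinate gives a separated tree of weight at least $N\varphi(1/\lambda)/7$. For one task,
$$R^\star\asymp\min\{N^2,N^{3/2}\sqrt L\}/\varepsilon.$$
The exponential mechanism guarantees only $O(2^N/\varepsilon)$, and packing at a single scale proves only $\Omega(1/\varepsilon)$.

## Appendix A: Proof of Lemma 1

We use an averaging argument, in the spirit of [21]. The datasets with sum zero form a commutative semigroup under multiset union, so they carry a translation-invariant mean [22].

Let $P_D$ be the output law of the given mechanism on $D$. For an input $F$, choose a dataset $D$ with sum $F$, and output according to the mean of $P_{D+E}$ over zero-sum datasets $E$.

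This law does not depend on the choice of $D$. Indeed, let $D'$ also have sum $F$, and let $\bar D$ have sum $-F$. By invariance, both choices give the mean of $P_{D+D'+\bar D+E}$.

For a neighbor $F'$, we may therefore use $D$ together with the record $F'-F$. Taking means preserves the DP inequalities and the regret bound. No measurability in $F$ is required, since all priors below have countable support. ∎

## Appendix B: Proof of Proposition 1

We first record two facts that hold for any parameters $a(A)$.

**Regret.** At a cell $A$, the value $V(A)$ equals the expected value of the chosen child plus $\eta_A^{-1}$ times the KL-divergence of the choice from uniform. Hence the expected output value is at most $V(T)$. Also $V(A)\le V(A_l)+(\log N)/\eta_A$ for every child. Applying this along the cells containing a minimizer $t$ gives
$$\text{expected regret}\le2\log2\,\sum_j\frac{2^j\Delta(A_j(t))}{a(A_j(t))},\tag{5}$$
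where singleton cells are omitted.

**Privacy of one step.** Suppose $F-F'$ is $c$-Lipschitz. The value of a cell is monotone in $F$ and commutes with adding constants. So, for each child $A_l$ of $A$, the difference $V_F(A_l)-V_{F'}(A_l)$ lies between the minimum and maximum of $F-F'$ on $A$.

The log-likelihood ratio $Y$ of the step thus ranges over an interval of length at most $ca$, where $a=a(A)$. This interval contains zero. Let $K(s)=\log\mathbb E_Fe^{sY}$. Then $K(-1)=K(0)=0$ and $K''\le c^2a^2/4$. Consequently, for $s\ge0$,
$$Y\le ca,\qquad K(s)\le\min\{sca,\ s(s+1)c^2a^2/8\}.\tag{6}$$

**The chosen parameters.** By (2), the numbers $\psi(u)$ sum to at most 1 along every tuple of paths. Summing (5) over the tasks bounds the regret by $(4\log2)\lambda/\varepsilon\le3\lambda/\varepsilon$.

Let $Y_{\rm tot}$ be the log-likelihood ratio of all steps. If $L=\infty$, then $Y_{\rm tot}\le\sum a\le\varepsilon/2$.

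Otherwise take $s=2L/\varepsilon\ge1$. By (6), each step has $K(s)\le L\psi(u)$, and $u$ is determined by the earlier steps. Hence $\exp(\sum(sY-L\psi(u)))$ is a supermartingale, and $\mathbb Ee^{sY_{\rm tot}}\le e^L$. Using $(1-e^{-x})_+\le e^{sx}/s$, we obtain
$$\mathbb E(1-e^{\varepsilon-Y_{\rm tot}})_+\le\frac{e^{L-s\varepsilon}}s=\frac{\delta}{2L}\le\delta.$$
This is $(\varepsilon,\delta)$-DP. ∎

## Appendix C: Proof of Proposition 2

Only monotonicity, subadditivity and the scaling inequalities in (2) are used, so the proof also covers $b^{2/3}$.

**A recursion.** Put $r_i=10^{-i}\Delta(T)$. Let $I$ be the first index for which $3r_I$ is below the smallest distance. Set $h_i\equiv0$ for $i\ge I$, and define $h_i:T\to[0,\infty)$ for $i=I-1,\dots,0$ as follows.

Scan $T$ in decreasing order of $h_{i+2}$, retaining a point if it is more than $r_{i+1}$ from all points already retained. Let $p_{i+1}(x)$ be the first retained point within $r_{i+1}$ of $x$. It is scanned no later than $x$, so
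$$h_{i+2}(p_{i+1}(x))\ge h_{i+2}(x).\tag{7}$$
List the retained points within $3r_i$ of $x$, in scanning order, as $s_1,s_2,\dots$. Define
$$h_i(x)=\max_l\Big\{\varphi\big(r_{i+1}\log_2l/\lambda\big)+h_{i+2}(s_l)\Big\}.\tag{8}$$

**The tree.** For $i\ge I$, the pair $(x,i)$ is the leaf $x$. For $i<I$, let $M$ attain (8). Give $(x,i)$ scale $r_{i+1}$ and children $(s_1,i+2),\dots,(s_M,i+2)$. Suppress nodes with one child.

Every leaf below $(s,i+2)$ is within
$$3(r_{i+2}+r_{i+4}+\cdots)<r_{i+1}/3$$
of $s$, so the tree is separated. Since $h_{i+2}(s_l)\ge h_{i+2}(s_M)$ for $l\le M$, induction shows that the tree rooted at $(x,i)$ has weight at least $h_i(x)$. A branching node has two distinct points within distance $6r_i=60r_{i+1}$, which proves the claim about scales.

Two diametral points also form a separated tree, of scale $r_0$ and weight $\varphi(r_0/\lambda)$. Let $H$ be the largest weight among this tree and those rooted at $(x,0)$ or $(x,1)$, $x\in T$.

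**The partitions.** Group points into level-$i$ cells by the values of $p_1,\dots,p_i$. These cells have diameter at most $2r_i$. Order the children of each cell by the scanning order of $p_{i+1}$. Let $l_i(x)$ be the rank of the child containing $x$, with $l_i(x)=1$ for $i\ge I$.

The retained points belonging to the first $l_i(x)$ children lie within $3r_i$ of $x$. By (7), each has $h_{i+2}$-value at least $h_{i+2}(x)$. Thus (8) gives
$$\varphi\big(r_{i+1}\log_2l_i(x)/\lambda\big)\le h_i(x)-h_{i+2}(x).$$
The sum over $i$ is at most $h_0(x)+h_1(x)\le2H$.

Encode each rank by a prefix-free binary code, of length $c_i\le1+2\log_2l_i(x)$, and concatenate the codewords. For $j\ge1$, let $\mathcal A_j$ group points by their first $2^j$ bits. Together with $\mathcal A_0=\{T\}$, this is admissible.

If the first $2^j$ bits of $x$ contain exactly $i$ complete codewords, then $\Delta(A_j(x))\le2r_i$ and $2^j<C_i:=c_0+\dots+c_i$. Summing geometric series by (2), and using subadditivity,
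$$\begin{aligned}
\sum_{j\ge1}\varphi\big(2^j\Delta(A_j(x))/\lambda\big)
&\lesssim\sum_i\varphi(C_ir_i/\lambda)
\le\sum_i\sum_{i'\le i}\varphi(c_{i'}r_i/\lambda)\\
&\lesssim\sum_i\varphi(c_ir_i/\lambda)
\lesssim\varphi(r_0/\lambda)+H\lesssim H.
\end{aligned}$$
The term $j=0$ is also at most $H$. All constructions take time polynomial in $|T|$ and $I$. ∎

## Appendix D: Proof of Proposition 3

We may assume $L<\infty$. A pure DP mechanism is $(\varepsilon,\delta)$-DP for every $\delta$, and the finitely many node weights are unchanged when $L=\infty$ is replaced by a large finite value. Fix a private mechanism with worst-case expected regret $R$.

### A. Reduction to edge rewards

Make each separated tree a metric tree by giving each edge $e$ below $v$ length $|e|=r_v/7$. Leaves with lowest common ancestor $v$ have tree distance at most $(2r_v/7)(100/99)<r_v/3$. So the identity on the leaves is 1-Lipschitz from $\rho$ to the tree metric.

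Complete metric trees are hyperconvex [23], which means that 1-Lipschitz maps into them extend to any larger metric space. Let $\pi$ be such an extension to $T$.

Given edge rewards $y=(y_e)$, let $f_y$ vanish at the root and increase linearly by $y_e$ along each edge $e$. Let $g=\lfloor1/\varepsilon\rfloor$, and use the objective
$$F_y(t)=-g f_y(\pi(t))+K\operatorname{dist}(\pi(t),\text{leaves}).\tag{9}$$
Our rewards will be bounded, so we can fix $K$ at least the Lipschitz constant of every $gf_y$. Replacing an output $t$ by a leaf nearest to $\pi(t)$ then does not increase $F_y$.

Call rewards *adjacent* if $|y_e-y'_e|\le|e|$ for all edges of all trees. Then $F_y-F_{y'}$ is $g$-Lipschitz. By group privacy, we obtain a mechanism that selects one root-to-leaf path in each tree and has the following properties:

- it is $(1,\delta')$-DP for adjacent rewards, where $\delta'=(e-1)e^{-L}<0.172$;
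- its expected total reward is within $R/g\le2\varepsilon R$ of the maximum.

It remains to show that this shortfall is $\gtrsim\lambda$. Put $b_v=r_vm_v/\lambda$.

### B. A node with $b_v\ge10^{-18}$

Choose one leaf below each child of $v$. Apply the reduction to this star, with $M=M_v$ edges of length $d=r_v/7$, and to single-leaf trees in the other tasks.

If $M\le8$, keep only two edges. The rewards $(d,0)$ and $(0,d)$ are adjacent. On one of them the error probability is at least $(1-\delta')/(1+e)>0.2$, so the shortfall is $\gtrsim dm_v$.

If $M\ge9$, consider the chain on $\{0,1,\dots\}$ that moves up with probability $0.1$ and otherwise moves down, or stays put at zero. It is reversible, with stationary law $\Pr(X\ge x)=9^{-x}$. Independently for each edge, let $(X_e,X_e')$ be one stationary step. Put $D=\lfloor\log_9M\rfloor$. The rewards $d\min(X_e,D)$ and $d\min(X'_e,D)$ are adjacent.

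Consider the event that the selected edge $\hat e$ has $X'_{\hat e}<X_{\hat e}$. On input $X$ its probability is $0.9\Pr(X_{\hat e}\ge1)$, and on input $X'$ it is $0.1$. Privacy gives
$$\Pr(X_{\hat e}\ge1)\le(0.1e+\delta')/0.9<1/2.$$
But $\Pr(\max_eX_e\ge D)\ge1-1/e$. The expected shortfall is therefore at least $0.13\,dD$. In both cases it is $\gtrsim r_vm_v\gtrsim\lambda$.

### C. The prior for the remaining case

**Lemma 2.** *Let $0<u\le10^{-6}$, $M\ge2$ and $m=\log_2M$. There is an integer-valued $Z$ such that, for an independent uniform sign $\xi$, the variables $X=Z+\xi$ and $X'=Z-\xi$ satisfy*
$$\mathbb E[\xi\mid X]=\theta(X),\qquad\mathbb E[\xi\mid X']=-\theta(X').$$
*Here $|\theta|\le u$, the function $\theta$ is $(u^2/m)$-Lipschitz, and $M$ independent copies of $X$ satisfy $\mathbb E\max_l\theta(X_l)\ge u/20$.*

*Proof.* Let $\Phi$ be even, with $\Phi(0)=0$ and $\Phi'(t)=\min(u,u^2t/m)$ for $t\ge0$. Take $\Pr(Z=z)\propto e^{-\Phi(z)}$. Bayes' rule gives the conditional means, with
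$$\theta(x)=\tanh\frac{\Phi(x+1)-\Phi(x-1)}2.$$
This function is odd and satisfies the stated size and Lipschitz bounds.

The normalizing sum is at most
$$1+\sqrt{2\pi m}/u+2e^{-m/2}/u\le3.8\sqrt m/u.$$
If $Z\ge m/u+2$, then $\theta(X)=\tanh u$. This event has probability at least
$$\frac{e^{-m/2-3u}}{3.8\sqrt m}\ge\frac1{4M},$$
where we used $e^{(\log2-1/2)m}\ge\sqrt m$.

Now $\theta(X_1)$ has mean zero and is nonpositive with probability at least $1/2$. Independently, some other copy has $\theta=\tanh u$ with probability at least $1-e^{-1/8}$. Hence
$$\mathbb E\max_l\theta(X_l)=\mathbb E\big[\max_l\theta(X_l)-\theta(X_1)\big]\ge\tfrac12(1-e^{-1/8})\tanh u\ge u/20.\qquad∎$$

### D. All nodes have $b_v<10^{-18}$

**Weights.** Choose $W_i\ge0$, at most the weight of tree $i$, with $\sum_iW_i=10^6$. From the root downward, set
$$w_v=\min\Big\{\varphi(b_v),\ W_i-\sum_{v'\text{ above }v}w_{v'}\Big\}.\tag{10}$$
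These numbers sum to exactly $W_i$ on every path of tree $i$. Nodes with $w_v=0$ receive zero rewards and are omitted from all sums and products.

Define $u_v$ by $\psi(u_v)=w_v$, and put $\beta_v=w_v/u_v=\min(1,Lu_v)$. By (2), $u_vw_v\le b_v$. It follows that $w_v\le u_v\le10^{-6}$.

**Rewards.** Independently for each edge $e$ below $v$, draw $(Z_e,\xi_e)$ from Lemma 2 with parameters $u_v,M_v$. Let the edge inherit $\beta_e,\theta_e,u_e,w_e$ from $v$. Use rewards $y_e(X)=\lambda\beta_e\theta_e(X_e)/14$. The rewards for $X$ and $X'$ are adjacent, because
$$|y_e(X)-y_e(X')|\le\frac{\lambda u_vw_v}{7m_v}\le\frac{r_v}7.$$

For a tuple of paths $\omega$, write $S(X,\omega)=\sum_{e\in\omega}\beta_e\theta_e(X_e)$. For every $\omega$,
$$|S(X,\omega)-S(X',\omega)|\le2\sum_{e\in\omega}u_ew_e\le2,\qquad
\sum_{e\in\omega}w_e^2\le1,\qquad\sum_{e\in\omega}\beta_e^2\le10^6L.\tag{11}$$

Follow the edge of largest reward at each node. The increment of $S$ at $v$ has conditional mean at least $w_v/20$ and absolute value at most $w_v$. The conditional means sum to at least $5\cdot10^4$, and the martingale remainder has variance at most 1. Thus $\max_\omega S(X,\omega)\ge4\cdot10^4$ with probability at least $0.99$.

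Suppose, for a contradiction, that the expected shortfall in $S$ is at most $10^3$. By Markov's inequality, the output $\omega$ on input $X$ satisfies
$$S(X,\omega)\ge3\cdot10^4\tag{12}$$
with probability at least $0.89$.

**The test.** Put $\alpha=1/2000$ and
$$U=\prod_{e\in\omega}(1+\alpha\beta_e\xi_e),\qquad
\tau=\min(U,e^{L/2})\,\mathbf 1\{S(X,\omega)\ge3\cdot10^4\}.$$
For fixed $(Z,\xi)$, this is a function of the output with values in $[0,e^{L/2}]$. Write $\mathbb E$ and $\mathbb E'$ for expectations when the mechanism is run on $X$ and on $X'$, respectively. Privacy gives
$$\mathbb E\tau\le e\,\mathbb E'\tau+(e-1)e^{-L/2}\le e\,\mathbb E'\tau+0.55.\tag{13}$$

On input $X'$, condition on $(X',\omega)$. The signs are independent with means $-\theta_e(X'_e)$, so the conditional mean of $U$ is at most $e^{-\alpha S(X',\omega)}$. By (11), $\tau$ vanishes unless $S(X',\omega)\ge3\cdot10^4-2$. Hence $\mathbb E'\tau\le e^{-14}$.

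On input $X$, condition on $(X,\omega)$ satisfying (12). The signs are now independent with means $\theta_e(X_e)$. By (11), the conditional mean $\mu$ of $U$ satisfies
$$\mu\ge\exp\Big(\alpha S(X,\omega)-\alpha^2\sum_{e\in\omega}w_e^2\Big)\ge1,$$
and
$$\operatorname{Var}(U/\mu)\le\exp\Big(2\alpha^2\sum_{e\in\omega}\beta_e^2\Big)-1\le e^{L/2}-1.$$
Apply $(x-c)_+\le x^2/(4c)$ with $x=U/\mu-1$ and $c=e^{L/2}-1$. It shows that $\min(U/\mu,e^{L/2})$ has conditional mean at least $3/4$. Since $\mu\ge1$, the same holds for $\tau$.

Therefore $\mathbb E\tau\ge0.89\cdot3/4>0.66$, contradicting (13). The expected reward shortfall exceeds $10^3\lambda/14$, which completes the proof. ∎

## Appendix E: Proof of Theorem 2

### A. Upper bound

Let $S$ be a maximal $r$-separated set. Each objective is $n$-Lipschitz, so restricting it to $S$ increases its minimum by at most $nr$. If $S$ is a singleton, output its point. Otherwise take an admissible sequence attaining $\gamma(S)$, and for $A\in\mathcal A_j$ put
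$$a(A)=\sqrt{\kappa/k}\,\big(2^j\Delta(A)/\gamma(S)\big)^{1/3}.$$
By (5), the regret on $S$ is at most $(2\log2)\sqrt{k/\kappa}\,\gamma(S)$ per task.

Along every tuple of paths, $\sum a^2\le\kappa$. Replacing a record changes each objective by a 2-Lipschitz function. By (6) and the supermartingale argument of Appendix B, the Rényi divergence of order $s+1$ is at most $(s+1)\kappa/2$. Letting $s\downarrow0$ also bounds the KL-divergence.

### B. An urn lemma

**Lemma 3.** *Let $M\ge2$, $m=\log_2M$ and $0<D\le n$. There are $c\in(0,1]$, $\sigma^2>0$ and a random $z\in\{-c,c\}^n$, with sum $X$, such that*
$$X=\frac{\sigma^2}n\sum_{l=1}^n\big(z_l-\mathbb E[z_l\mid z_{-l}]\big),\qquad c\sigma^2\le8(D^2/m+D),$$
*and the maximum of $M$ independent copies of $X$ has expectation $\gtrsim D$.*

*Proof.* We prove this for $D\ge1$ with $c=1$ and constant 4. For $D<1$, multiply the construction for $D=1$ by $D$.

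We use the standard fact, a consequence of [24], that the maximum of $M$ independent sums of $q$ uniform signs has expectation $\gtrsim\min(q,\sqrt{qm})$. Put $s=D^2/m+D$.

*Suppose $s\le n$.* Let $q$ be the least integer at least $s$ with the parity of $n$, so $q\le n$ and $q<s+2$. Draw $z$ without replacement from $n+q$ signs, half of each kind. Then $\mathbb E[z_l\mid z_{-l}]=-(X-z_l)/(q+1)$. The identity holds with
$$\sigma^2=n(q+1)/(n+q)\le4s.$$
Pair the $q$ undrawn positions with distinct drawn positions. Independent swaps within pairs preserve the law. So $X$ is distributed as $\sum_{i\le q}I_i\xi_i$, where $I_i$ indicates that pair $i$ has opposite signs and the $\xi_i$ are uniform signs independent of the indicators. Thus $\mathbb E[X\mid\xi]=p\sum_i\xi_i$ with $p\ge1/2$. By Jensen's inequality, the expected maximum is $\gtrsim\min(q,\sqrt{qm})\ge D$.

*Suppose $s>n$.* Let $q=\lceil n^2/s\rceil$. Since $s\le2n^2$, we have $q\le3n^2/s$. Draw $p\sim\operatorname{Beta}(q,q)$, and then independent signs $z_l$ of mean $2p-1$. Now $\mathbb E[z_l\mid z_{-l}]=(X-z_l)/(2q+n-1)$, and the identity holds with
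$$\sigma^2=n+n(n-1)/(2q)\le2s.$$
Represent $2p-1$ as $\sum_{i\le q}(E_i-E_i')/\sum_{i\le q}(E_i+E_i')$, using independent standard exponentials. Let $\xi_i$ be the sign of $E_i-E_i'$. The total of the exponentials is independent of their proportions, so $\mathbb E[X\mid\xi]=\frac n{2q}\sum_i\xi_i$. The expected maximum is $\gtrsim\min(n,n\sqrt{m/q})\gtrsim D$. ∎

### C. Lower bound

Fix an $r$-separated set $S$ with at least two points. Proposition 2, with $b^{2/3}$ in place of $\varphi(b)$, gives a separated tree and a number $\Lambda\gtrsim\gamma(S)$ such that $\sum_v(r_vm_v/\Lambda)^{2/3}\ge1$ on every path. As in (10), choose
$$0\le w_v\le(r_vm_v/\Lambda)^{2/3}$$
summing to 1 on every path. Use a copy of this tree for each task, with the edge lengths $|e|=r_v/7\ge r/420$ and the map $\pi$ of Appendix D.

Fix $0<\zeta\le nr/420$. Independently for each edge $e$ below a node $v$ with $w_v>0$, draw a column $(z_{l,e})_{l\le n}$ from Lemma 3, with $M=M_v$ and $D=\zeta w_v/|e|\le n$. The other columns are zero. In each task, let record $l$ be
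$$t\longmapsto\tfrac12\big[-f_{y_l}(\pi(t))+\operatorname{dist}(\pi(t),\text{leaves})\big],\qquad y_{l,e}=|e|z_{l,e}.$$
This function is 1-Lipschitz. As after (9), outputs can be moved to leaves without increasing the objective. The regret is then half the shortfall in the total reward $\sum_{e\in\omega}|e|X_e$.

Following the best edge at each node shows that the expected maximum reward is at least $c_0k\zeta$, for a universal $c_0>0$.

To bound the mechanism's reward, define
$$S_l=\sum_{e\in\omega}|e|\sigma_e^2\big(z_{l,e}-\mathbb E[z_{l,e}\mid z_{-l,e}]\big).$$
By Lemma 3, the reward equals $\frac1n\sum_lS_l$. Moreover,
$$|e|c_e\sigma_e^2\le8\Big(\frac{\zeta^2w_v^2}{|e|m_v}+\zeta w_v\Big)\le B\sqrt{w_v},\qquad B:=8\Big(\frac{7\zeta^2}\Lambda+\zeta\Big).$$

Suppose the mechanism is run with record $l$ replaced by zero. Conditionally on the other records and the output, the terms of $S_l$ are independent and centered. Hoeffding's lemma gives $\mathbb E'e^{sS_l}\le e^{s^2kB^2/2}$ in this experiment.

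The joint law of the data and the true output has KL-divergence at most $\kappa$ from the law in this experiment. The Donsker–Varadhan inequality therefore gives $s\,\mathbb ES_l\le\kappa+s^2kB^2/2$ for all $s>0$. Hence the mechanism's expected reward is at most $B\sqrt{2\kappa k}$.

Take
$$\zeta=\min\{nr/420,\ c_1\Lambda\sqrt{k/\kappa}\}.$$
If the universal constants $c_1$ and $\kappa_0$ are small enough, then $B\sqrt{2\kappa k}\le c_0k\zeta/2$. Taking the supremum over $S$, the regret per task is
$$\gtrsim\min\{nr,\ g(r)\},\qquad g(r):=\sqrt{k/\kappa}\,\gamma_T(r).\tag{14}$$

Finally, $g$ is nonincreasing, positive for small $r$, and zero for $r\ge\Delta(T)$. Let $r_*=\sup\{r:g(r)\ge nr\}$. At $r=r_*/2$, the bound (14) is $\gtrsim nr_*$. At $r=2r_*$, the expression in (4) is at most $4nr_*$. The two bounds match. ∎
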